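# PERIODICITY AND THE HIERARCHY OF DISCOUNT FUNCTIONS IN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the criterion of a finite Markov Decision Process is a sum of exponentially discounted rewards, late decisions follow a hierarchy: the slowest discount function decides, the next one breaks ties, and so on. Carmon asked whether this remains true for general discount functions with separated exponential bounds, and found one pair for which it fails.

We show that such a hierarchy forces periodicity. Let $f_1$ be positive, summable and nonincreasing, and suppose it does not decay faster than every exponential. If $f_1(n+1)/f_1(n)$ is not asymptotically periodic, then for every positive summable $f_2$, however fast it decays, the hierarchy fails in some finite model with real parameters. Without monotonicity, the same statement holds with the ratio taken between tail sums of $f_1$.

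Under the separated exponential bounds, the optimal policies are restricted as well. If a three-level hierarchy holds in all finite models, then in each of them the optimal actions for $f_1$ are eventually periodic. We construct an example showing that two levels do not force this.

**Contents**

1. Introduction
2. Sequences produced by finite models
3. Asymptotic periodicity
4. Results for general weighted criteria

## 1. Introduction

1.1. **Weighted Markov Decision Processes.** A *finite model* consists of:

- A finite state space $\mathbf X$ and finite action sets $\mathbf A(x)$.
- Transition probabilities $p(y|x,a)$.
- Real reward functions $r_1(x,a),\dots,r_K(x,a)$.

Fix $K\ge2$ positive summable discount functions $f_1,\dots,f_K$, with tails $T_k(n)=\sum_{t\ge n}f_k(t)$. The criterion is

$$V(x;\pi)=\mathbb E_x^\pi\sum_{n=0}^\infty\sum_{k=1}^K f_k(n)r_k(x_n,a_n).\tag{1.1}$$

A policy is optimal if it maximizes (1.1) for every $x$. Deterministic Markov policies suffice, and we consider only those. For background on dynamic programming see [7].

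1.2. **The hierarchy hypothesis.** Put $\Gamma_0(x,n)=\mathbf A(x)$. Let $V_k^n(x)$ be the largest expectation of $\sum_{t\ge n}f_k(t)r_k(x_t,a_t)$, given $x_n=x$, over policies with actions in $\Gamma_{k-1}$. It is the only solution tending to zero of

$$V_k^n(x)=\max_{a\in\Gamma_{k-1}(x,n)}\Big[f_k(n)r_k(x,a)+\sum_yp(y|x,a)V_k^{n+1}(y)\Big].\tag{1.2}$$

The maximizers form the *conserving set* $\Gamma_k(x,n)$. A policy with actions in $\Gamma_k$ from time $n$ on attains $V_1^n,\dots,V_k^n$.

We call $(f_1,\dots,f_K)$ *hierarchical* if every finite model has some optimal policy $\sigma$ with

$$\sigma(x,n)\in\Gamma_{K-1}(x,n)\quad\text{for all }x\text{ and all large }n.$$

Asking for only one such policy makes our negative results stronger. Taking the last rewards to be zero shows that initial segments of a hierarchical tuple are hierarchical.

1.3. **Earlier work.** Feinberg and Shwartz [2] proved that exponentials with decreasing discount factors are hierarchical. This is the basis of their algorithm for optimal $N$-stationary policies. The same principle underlies the extension to infinite sums of exponentials in [1, 3] and the recent algorithm of [4].

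Carmon [1, Section 3] examined the hypothesis under the bounds

$$\underline\beta_k^{\,n}\le f_k(n)\le\bar\beta_k^{\,n},\qquad 1>\bar\beta_1\ge\underline\beta_1>\bar\beta_2\ge\dots\ge\underline\beta_K>0.\tag{1.3}$$

Its first level is Conjecture 3.1 of [1], which is disproved there with $f_1(n)=(0.75^n+0.25^n)/2$ and $f_2(n)=0.25^n$. The sufficient condition offered in its place depends on the model.

In that counterexample $f_1$ contains a term of the same order as $f_2$, and a faster $f_2$ removes the difficulty. One might therefore hope that any reasonable $f_1$ dominates a sufficiently small $f_2$. We know of no earlier result on this question.

1.4. **Results.** A sequence is *asymptotically periodic* if its difference from some periodic sequence tends to zero. It is *eventually periodic* if the difference can be taken to vanish from some time on.

**Theorem 1.1.** *Let $(f_1,f_2)$ be hierarchical, with $\limsup_n f_1(n)^{1/n}>0$. Then $T_1(n+1)/T_1(n)$ is asymptotically periodic. If $f_1(n+1)/f_1(n)$ is bounded, it is asymptotically periodic too.*

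Nothing is assumed about $f_2$ beyond positivity and summability.

For two natural classes of varying interest rates, the theorem gives an exact answer. Call a sequence *recurrent* if it is a pointwise limit of its own shifts by amounts tending to infinity. Almost periodic sequences are recurrent, and so is almost every path of a stationary process.

**Corollary 1.2.** *Let $f_1,f_2$ obey (1.3). Suppose that $f_1(n+1)/f_1(n)$ takes finitely many values, or is bounded and recurrent. Then $(f_1,f_2)$ is hierarchical if and only if this ratio is eventually periodic.*

The hypothesis was meant to allow a nonstationary dominant policy. Very little nonstationarity turns out to be possible.

**Theorem 1.3.** *Let $(f_1,\dots,f_K)$ obey (1.3) and be hierarchical. Then in every finite model:*

*(i) Every residue class of times contains a residue class on which all the sets $\Gamma_1(x,n)$ are eventually constant.*

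*(ii) If $K\ge3$, the sets $\Gamma_1(x,n),\dots,\Gamma_{K-2}(x,n)$ are eventually periodic in $n$.*

**Theorem 1.4.** *There is a strictly decreasing $f_1$, with $6^{-n}\le f_1(n)\le2^{-n}$, such that $(f_1,7^{-n})$ is hierarchical although $\Gamma_1$ is not eventually periodic in a certain three-state model.*

Some of our tools have counterparts in the theory of natural boundaries of power series; see Breuer and Simon [5]. Theorem 1.1 resembles Szegő's periodicity theorem, but needs no finiteness assumption on the values. Renormalized limits of shifts go back to Agmon, as described in [5]. Our use of a jump at a single time in Section 3.6 is analogous to the treatment of Hecke's series there. Lemma 3.8 is in the spirit of Pliss's lemma [6].

## 2. Sequences produced by finite models

2.1. **Two definitions.** A real vector space of bounded sequences is *admissible* if, together with $w$, it contains $|w|$, the shift $w(n+1)$, and the real and imaginary parts of

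$$n\mapsto\sum_{k\ge0}z^kw(n+k),\qquad z\in\mathbb C,\ |z|\le\tfrac12.\tag{2.1}$$

Given a positive sequence $\delta$, the space is *$\delta$-separated* if each of its members satisfies $0<|w(n)|<\delta(n)$ for only finitely many $n$. It is *separated* if this holds for some $\delta$.

2.2. **Operations on models.** Fix $j$. A *profile* is a sequence $\mathbf v(n)=(V_1^n(x),\dots,V_j^n(x))$, where $x$, called its root, is a state of some finite model. Equations (1.2) for $k\le j$ form a single vector equation with a lexicographic maximum.

Let $\mathcal D_j$ be the set of differences of last coordinates of profiles. Let $\mathcal R_j$ be the set of sequences that, for some $m$, agree with a member of $\mathcal D_j$ on each residue class modulo $m$.

**Lemma 2.1.** *The space $\mathcal R_j$ is admissible and contains $f_j$ and $T_j$.*

*Proof.* A single unit reward gives $f_j$, and a perpetual one gives $T_j$. Scaling the rewards multiplies a profile by a positive constant. Setting $r_j=0$ replaces its last coordinate by zero.

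Let $\mathbf v,\mathbf v'$ have roots $x,x'$ in disjoint models. Adding one new state gives each of the following profiles.

- *The shift of $\mathbf v$.* The new state moves to $x$ with no reward.
- *The lexicographic maximum.* The new state offers the actions of both $x$ and $x'$.
- *The sum.* The new state offers pairs $(a,a')$ and pays the sum of their rewards. With probability $1/2$ each, it moves as $(x,a)$ or $(x',a')$ would, in a copy of the respective model with doubled rewards.

Thus $\mathcal D_j$ is a shift-invariant vector space.

Every $w\in\mathcal D_j$ can be represented by profiles $\mathbf v,\mathbf v'$ whose first $j-1$ coordinates agree. To arrange this, add to each profile the other one with its last coordinate set to zero. The last coordinate of $\operatorname{lexmax}(\mathbf v,\mathbf v')-\mathbf v'$ is then $w^+$. Hence $|w|\in\mathcal D_j$.

For (2.1), write $z=\sum_{l=0}^3\rho_li^l$ with $\rho_l\ge0$ and $\rho=\sum_l\rho_l<1$. Given four profiles $\mathbf v_l$, create states $s_l$, with indices modulo 4. State $s_l$ has the actions and rewards of the root of $\mathbf v_l$. It moves to $s_{l+t}$ with probability $\rho_t$. Otherwise it moves as that root would, in a copy whose rewards are divided by $1-\rho$. The new profiles satisfy

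$$\mathbf w_l(n)=\mathbf v_l(n)+\sum_{t=0}^3\rho_t\mathbf w_{l+t}(n+1).$$

Represent each $\operatorname{Re}(i^l)w$ as a difference, apply the construction to both quadruples, and subtract. We obtain $D_l\in\mathcal D_j$ with

$$D_l(n)=\operatorname{Re}(i^l)w(n)+\sum_{t=0}^3\rho_tD_{l+t}(n+1).$$

The unique bounded solution is $D_l(n)=\operatorname{Re}\big(i^l\sum_kz^kw(n+k)\big)$. So $\mathcal D_j$ is admissible.

In $\mathcal R_j$, linear combinations, shifts and absolute values can be taken class by class. Its complexification is spanned by the sequences $\zeta^nw(n)$, with $\zeta$ a root of unity and $w\in\mathcal D_j$. Operation (2.1) sends such a sequence to $\zeta^n\sum_k(z\zeta)^kw(n+k)$, which lies in the same span. □

**Lemma 2.2.** *If $(f_1,\dots,f_{j+1})$ is hierarchical, then $\mathcal R_j$ is $f_{j+1}$-separated.*

*Proof.* It suffices to treat $w\in\mathcal D_j$. Write $w(n)=V_j^n(x)-V_j^n(x')$, where the first $j-1$ coordinates agree. Add a state $x^*$ offering the actions of both roots. Let $r_{j+1}=1$ on the actions of $x^*$ inherited from $x'$, and $r_{j+1}=0$ elsewhere. Finally, add an entrance state with no rewards, which stays put or moves to $x^*$ with equal probabilities. From the entrance, $x^*$ is reached at each time $n\ge1$ with positive probability, and it is never revisited.

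Take an optimal policy whose actions lie in $\Gamma_j$ from time $N\ge1$ on. Suppose that $0<w(n)<f_{j+1}(n)$ for some $n\ge N$. At $(x^*,n)$ the policy uses an action of $x$. Replacing it by a lexicographically best action of $x'$ gains $f_{j+1}(n)-w(n)>0$, contradicting optimality. The same argument applies to $-w$. □

2.3. **Omitted sectors.** A *sector* is a set $\{re^{i\varphi}:r>0,\ \varphi\in J\}$, where $J$ is a nonempty open interval. In Section 3, separation is used only through the next lemma. This is why the decay of $f_2$ plays no role in Theorem 1.1.

**Lemma 2.3.** *If $\operatorname{Re}Z$ and $\operatorname{Im}Z$ belong to a separated space, then some sector contains $Z(n)$ for only finitely many $n$.*

*Proof.* Suppose not. For each $N$, the set

$$\{c:|c|=1,\ 0<\operatorname{Re}(cZ(n))<\delta(n)\text{ for some }n\ge N\}$$

is open in the circle. Its closure contains the points $i\overline{Z(n)}/|Z(n)|$ with $n\ge N$ and $Z(n)\ne0$, so it is dense. By Baire's theorem some $c$ lies in all these sets. Then $\operatorname{Re}(cZ)$ violates separation. □

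## 3. Asymptotic periodicity

This section proves the following statement about sequences.

**Theorem 3.1.** *Let $\mathcal R$ be admissible and separated. Let $W\in\mathcal R$ be positive, with $W(n+1)\le\kappa W(n)$ for some $\kappa\ge1$ and $\limsup_n W(n)^{1/n}>0$. Then $W(n+1)/W(n)$ differs by $o(1)$ from a positive periodic sequence.*

We study the limits of shifts of the ratio sequence. If these do not form a periodic orbit, we find among them an infinite system. Omitted sectors force this system to be described by finitely many coordinates, with a Lipschitz-type bound on its dynamics. A tangent direction of the system then yields a function that omits no sector.

3.1. **Limits of shifts.** Let $\tau$ be the shift on $[0,1]^{\{0,1,\dots\}}$, and define

$$q(n)=\frac{W(n+1)}{\kappa W(n)},\qquad\mathbf q_n=(q(n),q(n+1),\dots).$$

Let $\Omega$ be the compact set of limit points of $(\mathbf q_n)$. Call a point $\omega$ *positive* if all its coordinates are positive. Put

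$$Y_0=1,\qquad Y_k(\omega)=\omega_0\cdots\omega_{k-1},\qquad d_m(\omega,\omega')=\max_{k\le m}|Y_k(\omega)-Y_k(\omega')|.$$

From $Y_{k+l}(\omega)=Y_k(\omega)Y_l(\tau^k\omega)$ we get

$$Y_k(\omega)\,d_m(\tau^k\omega,\tau^k\omega')\le2d_{k+m}(\omega,\omega').\tag{3.1}$$

The case $m=1$ shows that the $d_m$-balls around a positive point, over all $m$, form a basis of its neighborhoods.

A continuous real function $u$ is *observable* if $n\mapsto W(n)u(\mathbf q_n)$ belongs to $\mathcal R$. A complex function is observable if its real and imaginary parts are. We have $W(n)Y_k(\mathbf q_n)=\kappa^{-k}W(n+k)$, so all the $Y_k$ are observable. Real observables are closed under linear combinations, absolute values, maxima and minima. By (2.1), if $u$ is observable then so is

$$F_zu(\omega)=\sum_{k\ge0}z^kY_k(\omega)u(\tau^k\omega),\qquad|z|\le\tfrac12.$$

For every $L$,

$$F_zu(\omega)=\sum_{k<L}z^kY_k(\omega)u(\tau^k\omega)+z^LY_L(\omega)F_zu(\tau^L\omega).\tag{3.2}$$

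**Lemma 3.2.** *Let $\mathcal B$ be a nonempty compact metric space. Let $Z_b$, $b\in\mathcal B$, be observables with $Z_b(\omega)$ continuous in $b$ for each $\omega$. Then there are a sector $S$ and a nonempty open $\mathcal B'\subset\mathcal B$ such that $Z_b(\Omega)\cap S=\emptyset$ for all $b\in\mathcal B'$.*

*Proof.* If $Z_b(\Omega)$ meets a sector, then $W(n)Z_b(\mathbf q_n)$ lies in that sector infinitely often. By Lemma 2.3, each $Z_b(\Omega)$ therefore omits a sector with rational boundary angles. For a fixed sector, the parameters that omit it form a closed set. Apply Baire's theorem. □

3.2. **Recurrence.** By assumption, the averages $N^{-1}\sum_{n<N}\log(1/q(n))$ are bounded along a subsequence. Along it, take a weak limit point of the empirical measures of $\mathbf q_0,\dots,\mathbf q_{N-1}$. This is an invariant probability on $\Omega$, and $\log(1/\omega_0)$ is integrable by lower semicontinuity. Ergodic decomposition [8] gives an ergodic probability $\mu$ on $\Omega$ with

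$$\int\log(1/\omega_0)\,d\mu<\infty.\tag{3.3}$$

Let $\Sigma$ be its support. Then $\tau\Sigma\subset\Sigma$, and $\mu$-almost every point is positive.

**Lemma 3.3.** *(i) Let $u\ge0$ be observable and not identically zero on $\Omega$. There is $L$ such that every $\omega\in\Omega$ has $u(\tau^k\omega)>0$ for some $k\le L$.*

*(ii) For each nonempty relatively open $O\subset\Sigma$, there is $L$ such that every $\omega\in\Sigma$ has $\tau^k\omega\in O$ for some $k\le L$.*

*Proof.* Choose $0<\eta<\max_\Omega u$. The sequence $w(n)=W(n)(u(\mathbf q_n)-\eta)^+$ lies in $\mathcal R$ and is nonzero infinitely often.

Suppose it has arbitrarily long runs of zeros. Choose increasing times $n_j$ with $w(n_j)>0$, preceded by $j$ zeros. Let $Z(n)=\sum_kz^kw(n+k)$, where $|z|=1/2$. Excluding countably many $z$, we may assume that $2z$ is not a root of unity and that every $Z(n_j)$ is nonzero. Since $Z(n_j-k)=z^kZ(n_j)$ for $k\le j$, the sequence $Z$ visits every sector infinitely often. This contradicts Lemma 2.3.

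So the runs have length at most some $L$. Passing to limits gives $\max_{k\le L}u(\tau^k\omega)\ge\eta$ on $\Omega$, which proves (i).

For (ii), take a positive $\omega^*\in O$. Apply (i) to $(\eta-d_m(\omega^*,\cdot))^+$, with $m$ large and $\eta$ small. □

Suppose first that $\Sigma$ is finite. It is then a periodic orbit of positive points. For every $m$, the observable $\min_{\omega^*\in\Sigma}d_m(\omega^*,\cdot)$ vanishes along this orbit. By Lemma 3.3(i) it vanishes on $\Omega$, so $\Omega=\Sigma$. For large $n$, continuity of $\tau$ shows that the point of $\Sigma$ nearest to $\mathbf q_{n+1}$ is the shift of the one nearest to $\mathbf q_n$. This is the conclusion of Theorem 3.1.

**For the rest of the section we assume that $\Sigma$ is infinite, and derive a contradiction.** In this case $\mu$ has no atoms, because an ergodic measure with an atom is carried by a periodic orbit.

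3.3. **Two facts on analytic functions.** Write $\|G\|_\Delta=\sup_\Delta|G|$. All disks have positive radius.

**Lemma 3.4.** *Let $\Delta$ be a closed disk inside an open disk $\Delta_0$ that does not contain $0$. There are $C,L_0$ such that*

$$\|G\|_\Delta\le C\|G-z^LH\|_\Delta$$

*whenever $L\ge L_0$ and $G,H$ are analytic on $\Delta_0$ and each omits a sector there.*

*Proof.* By the open mapping theorem, each of $G,H$ is identically zero or has no zeros. The claim is trivial if either is identically zero.

Otherwise both have continuous arguments of oscillation at most $2\pi$ on $\Delta_0$. Interior gradient estimates for harmonic functions, together with the Cauchy–Riemann equations, bound the gradient of $\log|G|$ on $\Delta$. Thus $\max_\Delta|G|\le C\min_\Delta|G|$.

For large $L$, the argument of $z^L$ oscillates by more than $5\pi$ on $\Delta$. That of $z^LH/G$ then oscillates by more than $\pi$. So $\operatorname{Re}(z^LH/G)\le0$ at some point of $\Delta$, and at that point $|G-z^LH|\ge|G|$. □

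**Lemma 3.5.** *For each closed disk $\Delta\subset\{|z|\le1/2\}$ there is $\alpha\in(0,1)$ such that every series $g=\sum a_kz^k$ with all $|a_k|\le B$ satisfies*

$$|a_k|\le2^{k+2}B^{1-\alpha}\|g\|_\Delta^\alpha.$$

*Proof.* We have $|g|\le4B$ on $|z|\le3/4$. Map this disk conformally onto the unit disk, sending the center of $\Delta$ to $0$. Hadamard's three circles theorem then gives $|g|\le(4B)^{1-\alpha}\|g\|_\Delta^\alpha$ on $|z|\le1/2$. Cauchy's estimate finishes the proof. □

The same proof shows that $\alpha$ may be decreased, so one exponent serves for any two disks.

3.4. **Reduction to finitely many coordinates.** Below, $C$ denotes constants that do not depend on $\omega,\omega'$.

**Lemma 3.6.** *Let $\Theta$ be a nonempty compact metric space. Let $u_\theta(\omega)$, $\theta\in\Theta$, be jointly continuous, with each $u_\theta$ observable, $[0,1]$-valued and 1-Lipschitz for $d_m$. There are a nonempty open $\Theta'\subset\Theta$, a closed disk $\Delta\subset\{|z|\le1/2\}$ and an integer $M>m$ such that*

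$$\|F_zu_\theta(\omega')-F_zu_\theta(\omega)\|_\Delta\le Cd_M(\omega,\omega')\qquad(\omega,\omega'\in\Sigma,\ \theta\in\Theta').$$

*Proof.* Apply Lemma 3.2 to the observables $F_zu_\theta(\cdot)-F_zu_\theta(\omega)$, with parameters $\omega\in\Sigma$, $\theta\in\Theta$ and $1/4\le|z|\le1/2$. A common sector is omitted on a nonempty open product $O\times\Theta'\times\Delta_0$, where $\Delta_0$ is a disk. Choose a closed disk $\Delta\subset\Delta_0$, and take $L_0$ from Lemma 3.4.

Fix $\omega,\omega'\in\Sigma$ and $\theta\in\Theta'$, and put

$$G_k(z)=Y_k(\omega)\big[F_zu_\theta(\tau^k\omega')-F_zu_\theta(\tau^k\omega)\big].$$

If $\tau^k\omega\in O$, then $G_k$ omits the sector on $\Delta_0$.

For $t<k$, inequality (3.1) shows that the values of $Y_t\cdot(u_\theta\circ\tau^t)$ at $\omega$ and $\omega'$ differ by at most $3d_{k+m}(\omega,\omega')$. Using (3.2) and $|F_zu_\theta|\le2$, we get

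$$\|G_0-z^kG_k\|_\Delta\le8d_{k+m}(\omega,\omega').\tag{3.4}$$

By Lemma 3.3(ii), the orbit of $\omega$ visits $O$ at times $k,l$ with $k+L_0\le l\le L_1$, where $L_1$ does not depend on $\omega$. Let $M=L_1+m$. By (3.4),

$$\|G_k-z^{l-k}G_l\|_\Delta\le16\cdot4^{L_1}d_M(\omega,\omega').$$

Lemma 3.4 now bounds $\|G_k\|_\Delta$ by $Cd_M(\omega,\omega')$, and (3.4) does the same for $\|G_0\|_\Delta$. □

**Lemma 3.7.** *There are $M\ge1$ and a function $\Lambda\ge1$ on the positive points of $\Sigma$, with $\log\Lambda\in L^1(\mu)$, such that*

$$d_M(\tau\omega,\tau\omega')\le\Lambda(\omega)\,d_M(\omega,\omega')$$

*for all positive $\omega\in\Sigma$ and all $\omega'\in\Sigma$.*

*Proof.* First apply Lemma 3.6 to the constant $1$. With $\Phi_z=\sum_kz^kY_k$, it gives $m$ and $\Delta$ such that, on $\Sigma$,

$$\|\Phi_z(\omega')-\Phi_z(\omega)\|_\Delta\le Cd_m(\omega,\omega').\tag{3.5}$$

Next apply it to the functions $u_\xi=d_m(\xi,\cdot)$, parametrized by the vectors $(Y_1(\xi),\dots,Y_m(\xi))$ with $\xi\in\Sigma$. We get $\xi^0\in\Sigma$, $\eta>0$, $\Delta'$ and $M>m$ such that

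$$\|F_zu_\xi(\omega')-F_zu_\xi(\omega)\|_{\Delta'}\le Cd_M(\omega,\omega')\quad\text{if }\xi\in\Sigma,\ d_m(\xi^0,\xi)<2\eta.\tag{3.6}$$

Let $\alpha$ be valid in Lemma 3.5 for both disks.

Fix a positive $\omega$ and any $\omega'$ in $\Sigma$. By Lemma 3.3(ii), there is $L$ with $M<L\le L_1$ and $d_m(\xi^0,\tau^L\omega)<\eta$, where $L_1$ is a constant. Write

$$\xi=\tau^L\omega,\quad\xi'=\tau^L\omega',\quad D=d_m(\xi,\xi'),\quad d=d_M(\omega,\omega'),\quad y=Y_{L_1}(\omega).$$

We claim that

$$D\le Cy^{-1/\alpha}d.\tag{3.7}$$

*Case $D\ge\eta$.* Apply Lemma 3.5, with $B=1$, to the series in (3.5). Together with (3.1), this gives

$$y\eta\le2d_{L+m}(\omega,\omega')\le Cd^\alpha.$$

Since $D\le1$, (3.7) follows.

*Case $0<D<\eta$.* Now (3.6) applies to both $\xi$ and $\xi'$. The function $v=u_\xi-u_{\xi'}$ satisfies $|v|\le D$, $v(\xi')=D$ and $v(\xi)=-D$. Hence the coefficients of $F_zv(\omega')-F_zv(\omega)$ are bounded by $2D$, and its $L$-th coefficient is at least $yD$. Its norm on $\Delta'$ is at most $Cd$. Lemma 3.5 gives $yD\le CD^{1-\alpha}d^\alpha$, which is (3.7).

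Finally, consider

$$g(z)=\sum_{k<L}\big(Y_k(\omega')-Y_k(\omega)\big)z^k+\big(Y_L(\omega')-Y_L(\omega)\big)z^L\Phi_z(\xi).$$

By (3.2),

$$g(z)=\Phi_z(\omega')-\Phi_z(\omega)-z^LY_L(\omega')\big[\Phi_z(\xi')-\Phi_z(\xi)\big],$$

so (3.5) gives $\|g\|_\Delta\le C(d+D)$. The largest modulus of a coefficient of $g$ is $B=d_L(\omega,\omega')$, and it is attained at an index at most $L$. Lemma 3.5 therefore yields $B\le C(d+D)$. By (3.1) and (3.7),

$$y\,d_M(\tau\omega,\tau\omega')\le2B\le Cy^{-1/\alpha}d.$$

Take $\Lambda=CY_{L_1}^{-1-1/\alpha}$. Its logarithm is integrable by (3.3) and invariance. □

From now on write $d=d_M$ and $\mathbf Y=(Y_1,\dots,Y_M)$. Iterating Lemma 3.7 shows that $\mathbf Y$ is injective on the positive points of $\Sigma$. So the image of $\mu$ in $[0,1]^M$ has no atoms. Consequently, the $\mu$-measures of $d$-balls tend to zero uniformly as their radii do.

3.5. **A direction that does not collapse.**

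**Lemma 3.8.** *There are a positive $\omega\in\Sigma$, a constant $R\ge2$, and points $\omega^{(j)}\in\Sigma$ with $0<t_j=d(\omega,\omega^{(j)})\to0$, such that*

$$2^{-k}t_j\le d(\tau^k\omega,\tau^k\omega^{(j)})\le R^kt_j.$$

*The lower bound holds for $k\le j$, and the upper bound for all $k$.*

*Proof.* Let $E_j$ be the set of $\omega\in\Sigma$ for which some $\omega'\in\Sigma$ satisfies

$$0<d(\omega,\omega')<1/j,\qquad d(\tau^k\omega,\tau^k\omega')>2^{-k}d(\omega,\omega')\quad(1\le k\le j).$$

These sets are relatively open and decrease with $j$. We claim that

$$\int_{E_j}\log(2\Lambda)\,d\mu\ge\log2.\tag{3.8}$$

Otherwise $\phi=1_{E_j}\log(2\Lambda)-\log2$ has negative mean. By the ergodic theorem, there is a positive $\omega\in\Sigma$ whose sums $\phi_n=\sum_{k<n}\phi(\tau^k\omega)$ tend to $-\infty$. Let $O$ be the open $d$-ball in $\Sigma$ around $\omega$ of radius $j^{-1}\exp(-\sup_{n\ge0}\phi_n)$.

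For $\omega'\in O$, put $D_n=d(\tau^n\omega,\tau^n\omega')$. Call $n$ *good* if $D_n\le e^{\phi_n}D_0$. Time $0$ is good, and $D_n<1/j$ at every good time. Let $n$ be good.

- If $D_n=0$ or $\tau^n\omega\in E_j$, then $n+1$ is good by Lemma 3.7.
- Otherwise $D_{n+k}\le2^{-k}D_n$ for some $1\le k\le j$. Then $n+k$ is good, because $\phi\ge-\log2$.

So every $j$ consecutive times include a good one. By invariance,

$$\mu(O)\le\sum_{k=n}^{n+j-1}\mu\{\xi:d(\tau^k\omega,\xi)\le e^{\phi_k}\}\longrightarrow0\qquad(n\to\infty).$$

This is impossible, since $O$ is a nonempty open subset of the support. Thus (3.8) holds.

By dominated convergence, $\bigcap_jE_j$ has positive measure. Choose a positive $\omega$ in it at which the ergodic averages of $\log\Lambda$ converge. These averages are bounded by some $\log R$ with $R\ge2$. The definition of $E_j$ supplies $\omega^{(j)}$ and the lower bound. Lemma 3.7 gives the upper bound. □

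3.6. **Completion of the proof of Theorem 3.1.** Take $\omega$ and $\omega^{(j)}$ from Lemma 3.8. After passing to a diagonal subsequence, the limits

$$v_k=\lim_j\frac{\mathbf Y(\tau^k\omega^{(j)})-\mathbf Y(\tau^k\omega)}{t_j}$$

exist and are nonzero. The orbit of $\omega$ is dense in the infinite set $\Sigma$, by Lemma 3.3(ii). Its points are therefore distinct, and so are their images under $\mathbf Y$.

Choose a linear functional on $\mathbb R^M$ that separates these countably many images and vanishes on no $v_k$. Normalize its coefficients to have absolute sum 1, and let $h$ be its composition with $\mathbf Y$. Then $h$ is observable, $|h|\le1$, and the numbers $h_k=h(\tau^k\omega)$ are distinct. Put

$$\dot h_k=\lim_j\frac{h(\tau^k\omega^{(j)})-h_k}{t_j}\ne0,\qquad\dot Y_k=\lim_j\frac{Y_k(\omega^{(j)})-Y_k(\omega)}{t_j}.$$

The second limit exists because $Y_k=\prod_{l<k}Y_1\circ\tau^l$. Both difference quotients are bounded in modulus by $R^k$.

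For $|z|=1/(2R)$ and $|\theta|\le1$, let $H_{z,\theta}=F_z|h-\theta|$. The $k$-th term of its difference quotient is bounded by $3\cdot2^{-k}$. Hence

$$\frac{H_{z,\theta}(\omega^{(j)})-H_{z,\theta}(\omega)}{t_j}\longrightarrow s(z,\theta)=\sum_kz^k\Big[\dot Y_k|h_k-\theta|+Y_k(\omega)\dot h_k\epsilon_k(\theta)\Big],$$

where $\epsilon_k(\theta)=\operatorname{sgn}(h_k-\theta)$ for $\theta\ne h_k$, and $\epsilon_k(h_k)=\operatorname{sgn}\dot h_k$.

Only the $L$-th term is discontinuous at $\theta=h_L$. Therefore, as $\theta\to h_L$ with $(\theta-h_L)\dot h_L>0$, we have uniformly in $z$

$$s(z,\theta)\longrightarrow s^*(z,L):=s(z,h_L)-2z^LY_L(\omega)|\dot h_L|.\tag{3.9}$$

Let $\mathcal B$ be the closure of the bounded set of triples

$$b(z,L)=\big(z,h_L,s^*(z,L)\big),\qquad|z|=1/(2R),\ L\ge0.$$

For $b=(z,\theta,c)\in\mathcal B$, define the observable

$$Z_b=H_{z,\theta}-H_{z,\theta}(\omega)-c\,(h-h_0)/\dot h_0.$$

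It depends continuously on $b$, and

$$\lim_j Z_{b(z,L)}(\omega^{(j)})/t_j=2z^LY_L(\omega)|\dot h_L|.\tag{3.10}$$

Lemma 3.2 provides a sector $S$ and a nonempty open $\mathcal B'\subset\mathcal B$. The set $\mathcal B'$ contains some $b(z,L)$.

The numbers $h(\tau^L\omega^{(j)})$ approach $h_L$ strictly from the side required in (3.9). Since the orbit of $\omega$ is dense, some sequence $h_{L_i}$ does so as well, and necessarily $L_i\to\infty$. We can then choose $z_i\to z$ on the circle with $z_i^{L_i}\in S$. By (3.9),

$$s^*(z_i,L_i)=s(z_i,h_{L_i})+O(2^{-L_i})\longrightarrow s^*(z,L).$$

So $b(z_i,L_i)\in\mathcal B'$ for large $i$. For such an $i$, (3.10) puts $Z_{b(z_i,L_i)}(\omega^{(j)})$ in $S$ for large $j$. This contradicts the choice of $S$ and $\mathcal B'$. Hence $\Sigma$ is finite, and Theorem 3.1 is proved. □

## 4. Results for general weighted criteria

4.1. **Necessary conditions.**

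*Proof of Theorem 1.1.* By Lemmas 2.1 and 2.2, $\mathcal R_1$ is admissible and separated. Apply Theorem 3.1 to $W=T_1$. If the ratios of $f_1$ are bounded, apply it also to $W=f_1$. □

Define the *loss* of an action by

$$\ell(x,a,n)=V_1^n(x)-f_1(n)r_1(x,a)-\sum_yp(y|x,a)V_1^{n+1}(y).$$

It is nonnegative and vanishes exactly when $a\in\Gamma_1(x,n)$. As a sequence in $n$, it belongs to $\mathcal R_1$.

*Proof of Theorem 1.3.* (i) Fix $x$, $a$ and a residue class $P$. Let $w(n)=1_P(n)\ell(x,a,n)$, which belongs to $\mathcal R_1$. If $w$ is eventually zero, then $a$ is eventually conserving on $P$.

Otherwise $W(n)=\sum_k2^{-k}w(n+k)$ is positive and satisfies $W(n+1)\le2W(n)$. Lemma 2.2 gives $W(n)\ge\underline\beta_2^{\,n}$ infinitely often. By Theorem 3.1,

$$\frac{w(n)}{W(n)}=1-\frac{W(n+1)}{2W(n)}$$

is asymptotically periodic. It cannot tend to zero, since $W$ is bounded. So $w$ is eventually positive on some residue class, necessarily contained in $P$. On that class $a$ is eventually not conserving. Repeating this for the finitely many pairs $(x,a)$ proves (i).

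(ii) Let $2\le j\le K-1$, so that $\mathcal R_j$ is separated. Let $\chi(n)$ be the indicator of $a\in\Gamma_{j-1}(x,n)$.

Take two copies of the model, with $r_j\equiv1$ in the first and $r_j\equiv2$ in the second. Add a new copy of the state $x$. There, action $a$ has $r_j=2$ and leads into the second copy, while the other actions have $r_j=1$ and lead into the first. Keep $r_1,\dots,r_{j-1}$ unchanged. The $j$-th value of the new state is $W=(1+\chi)T_j$.

Theorem 3.1 applies to both $W$ and $T_j$, and gives positive periodic limits. So $(1+\chi(n+1))/(1+\chi(n))$ is asymptotically periodic. It takes finitely many values, and hence is eventually periodic, say with period $m$. Then $(1+\chi(n+m))/(1+\chi(n))$ is eventually constant. The constant is 1, because $1\le1+\chi\le2$. □

4.2. **Examples.** To verify that a pair is hierarchical, we use the comparison behind Lemma 3.3 of [2] and the sufficient condition in [1].

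**Lemma 4.1.** *Suppose $T_2(n)=o(\gamma^n)$. Suppose also that every finite model has a constant $c>0$ such that, for large $n$, each nonzero loss is at least $c\gamma^n$. Then $(f_1,f_2)$ is hierarchical.*

*Proof.* From time $n$ on, the second criterion contributes at most $\|r_2\|_\infty T_2(n)$ in absolute value under any policy. An action attaining the maximum in the weighted optimality equation therefore has loss at most $2\|r_2\|_\infty T_2(n)$. For large $n$, its loss must be zero. □

**Example 4.1.** *Periodic discount rates, and the proof of Corollary 1.2.*

Suppose (1.3) holds and $f_1(n+1)/f_1(n)$ is eventually periodic with period $m$. Then $f_1(n+m)=\beta^mf_1(n)$ for large $n$, where $\beta\ge\underline\beta_1>\bar\beta_2$. The losses obey the same relation, so Lemma 4.1 applies with $\gamma=\beta$.

Conversely, if the pair in Corollary 1.2 is hierarchical, its ratio sequence is asymptotically periodic by Theorem 1.1. If that sequence takes finitely many values, it is eventually periodic. If it is recurrent, it is periodic, because every limit of its shifts is. This proves the corollary.

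**Example 4.2.** *A dominant discount function with aperiodic optimal actions, and the proof of Theorem 1.4.*

Choose $1/3=\beta_0>\beta_1>\beta_2>\cdots>1/4$. Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_j|=j$. For $n\ge1$, let $\nu(n)$ be the exponent of 2 in $n$. Put $c_0\equiv1$, and for $i\in I_j$ put

$$c_i(n)=\begin{cases}(-1)^j/(2j)&n\equiv2^j\pmod{2^{j+1}},\\0&\text{otherwise.}\end{cases}$$

Define

$$f_1(n)=\sum_{i\ge0}c_i(n)\beta_i^n=3^{-n}+e(n).$$

The term $e(n)$ vanishes at $0$ and at odd times. At even $n\ge2$ it has sign $(-1)^{\nu(n)}$, and

$$\tfrac124^{-n}<|e(n)|<\tfrac123^{-n}.$$

It follows that $f_1$ is strictly decreasing and $6^{-n}\le f_1(n)\le2^{-n}$.

*Aperiodicity.* Consider a choice between reward 1 now and reward 3 one step later, with nothing afterwards. This takes three states. At even $n\ge2$, the advantage of the first option is $f_1(n)-3f_1(n+1)=e(n)$. The optimal choices at $n$ and $2n$ thus differ for every even $n\ge2$, which rules out eventual periodicity.

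Now fix any finite model, with $s$ states and first reward $r$. We show that at large times its nonzero losses are at least $c4^{-n}$. Lemma 4.1 then gives the theorem.

*Step 1: a candidate policy.* Run recursion (1.2) with the signed functions $c_i(n)\beta_i^n$, for $i=0,1,\dots$, all with reward $r$. Denote the resulting values by $U_i^n$, and set

$$\ell_i(x,a,n)=U_i^n(x)-c_i(n)\beta_i^nr(x,a)-\sum_yp(y|x,a)U_i^{n+1}(y).$$

For each $(x,a,n)$, the first nonzero $\ell_i$, if there is one, is positive.

Let $\mathbf B_j(x,n)$ be the conserving sets that remain after block $I_j$. By induction, these sets have period $2^{j+1}$ in $n$. So do $\beta_i^{-n}U_i^n$ and $\beta_i^{-n}\ell_i$ for $i\le\max I_j$.

The sets are finite, nonempty and nested, so some policy $\pi$ has its actions in all of them. It attains every $U_i$. Let $\rho(n,k)\in\mathbb R^s$ be its vector of expected rewards at time $k$, indexed by the state at time $n\le k$. Let $g_k(x,a,n)$ be the decrease in that expected reward when the first action is replaced by $a$. Then

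$$\ell_i=\sum_{k\ge n}c_i(k)\beta_i^kg_k,\qquad\tilde\ell:=\sum_i\ell_i=\sum_{k\ge n}f_1(k)g_k.\tag{4.1}$$

It suffices to show that for large $n$ each $\tilde\ell$ is zero or at least $c4^{-n}$. The return of $\pi$ then solves the optimality equation for $f_1$ at large times, so $\tilde\ell=\ell$ there.

*Step 2: ties in a long block hold term by term.* Let $j>s$ and $m=2^{j+1}$. Take an $m$-periodic policy with actions in $\mathbf B_j$, and define $g_k'$ from it as above. Fix $a\in\mathbf B_j(x,n)$, and let $k_0\ge n$ be the first time with $\nu(k_0)=j$. Then

$$\sum_{t\ge0}g'_{k_0+mt}u^t=g'_{k_0}+u\lambda(I-uQ)^{-1}v,$$

where $Q$ is the transition matrix over one period, $\lambda$ is a row vector and $v$ is a column vector.

This rational function has a numerator of degree at most $s$. Since $\ell_i=0$ for $i\in I_j$, it vanishes at the $j$ points $\beta_i^m$. It is therefore identically zero.

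So, for $\nu(k)=j$, no single deviation within $\mathbf B_j$ changes the expected reward at time $k$. By backward induction from $k$, all policies with actions in $\mathbf B_j$ have the same expected reward at that time. In particular, for $\nu(k)=j>s$,

$$\rho(n+2^{j+1},k+2^{j+1})=\rho(n,k),\qquad g_k(x,a,n)=0\ \text{ for }a\in\mathbf B_j(x,n).\tag{4.2}$$

*Step 3: a maximal subspace.* For $J>s$ and $n\ge1$, let

$$\mathcal E_J(n)=\operatorname{span}\{\rho(n,k):k\ge n,\ s<\nu(k)\le J\}.$$

These spaces increase with $J$ and have period $2^{J+1}$ in $n$. Choose $(J,n_0)$ to maximize the dimension, and now put $m=2^{J+1}$. By maximality, whenever $n'\equiv n_0\pmod m$,

$$\rho(n',k)\in\mathcal E_J(n')\qquad\text{for all }k\ge n'\text{ with }\nu(k)>J.\tag{4.3}$$

*Step 4: the losses.* Suppose $a\notin\mathbf B_J(x,n)$. Its first nonzero $\ell_i$ has $i\le\max I_J$. By periodicity, $\ell_i\ge\varepsilon\beta_i^n$ for a fixed $\varepsilon>0$. The later terms in (4.1) sum to $O(\beta_{i+1}^n)$. Only finitely many $i$ are involved, so $\tilde\ell\ge4^{-n}$ for large $n$.

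Suppose instead that $a\in\mathbf B_J(x,n)$. Then

$$\tilde\ell=\sum_{k\ge n,\ \nu(k)>J}e(k)g_k.$$

Take $n'\in(n,n+m]$ congruent to $n_0$ modulo $m$. For $k\ge n'$ we have $g_k=\lambda\rho(n',k)$, where $\lambda$ is the difference of two state distributions at time $n'$. By (4.2), $\lambda$ annihilates $\mathcal E_J(n')$. By (4.3), all terms with $k\ge n'$ vanish.

The interval $[n,n')$ contains at most one multiple of $m$. Hence either $\tilde\ell=0$, or $\tilde\ell=e(k)g_k\ne0$ for a single $k<n+m$. In the second case the nonzero $\ell_i$ all have the same sign, which must be positive. Moreover, $g_k$ belongs to a fixed finite set, because it is determined by $x$, $a$ and at most $m$ decision rules. Since $|e(k)|>\frac124^{-k}$, we get $\tilde\ell\ge c4^{-n}$. This proves Theorem 1.4. □

4.3. **Discussion.** In Example 4.2, each of the three pairs taken in order from $(f_1,7^{-n},8^{-n})$ is hierarchical. By Theorem 1.3(ii), the triple is not. The example also shows that "asymptotically" cannot be replaced by "eventually" in Theorem 1.1, since eventually periodic ratios give eventually periodic conserving sets.

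Asymptotic periodicity is not sufficient for a given pair. In the counterexample of [1] the ratio of $f_1$ converges, but $\frac34f_1(n)-f_1(n+1)=f_2(n)/4$ violates the conclusion of Lemma 2.2.

Finally, the counterexamples behind Theorem 1.1 have real parameters chosen by Baire's theorem, and their size may depend on $f_1$. We make no claim about models with rational data, or about almost every model.

## References

[1] Y. Carmon. Markov decision processes with general discount functions. Course report, Technion, 2007.

[2] E.A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1):152–168, 1994.

[3] Y. Carmon and A. Shwartz. Markov decision processes with exponentially representable discounting. *Operations Research Letters*, 37(1):51–55, 2009.

[4] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

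[5] J. Breuer and B. Simon. Natural boundaries and spectral theory. *Advances in Mathematics*, 226, 2011. arXiv:1002.0823.

[6] V.A. Pliss. On a conjecture of Smale. *Differentsial'nye Uravneniya*, 8, 1972.

[7] M.L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[8] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.
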